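\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\kl}{D_{\rm KL}}
\newcommand{\dH}{d_{\rm H}}
\newcommand{\Bp}{B_\phi}
\newcommand{\Lp}{L_\phi}
\newcommand{\Rm}{R_{\max}}
\newcommand{\Rd}{R_{\rm dev}}
\newcommand{\btv}{B_{\rm TV}}
\newcommand{\Dn}{D_{\rm net}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\sm}{\mathsf{m}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

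\title{Diffusion Policy Evaluation in Decentralized POMDPs:\\ Optimal Disagreement Orders and the Regularization Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networked agents that observe a hidden state through noise can evaluate a policy by sharing beliefs and value function parameters with their neighbors. Kayaalp, Ghadieh and Sayed proved that, under strong regularization, the resulting parameters stay close to a centrally trained baseline. Their bound scales as the square root of the mixing rate $\lambda_2$ of the network, and they asked whether regularization can be avoided. We prove that for the same algorithm the contribution of the network is of order $\lambda_2$, and of order $\lambda_2^2$ when the features are smooth and the reward is common. Both orders are optimal. We also answer the question on regularization. For general features of norm at most $\Bp$ and discount factor $\gamma$, the exact worst-case threshold is $\gamma^2\Bp^2/8$. For affine features that are persistently exciting, no regularization is needed when the belief mismatch is small. Delaying the parameter update by one step extends this guarantee to general features and arbitrary mismatch.
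\end{abstract}

\section{INTRODUCTION}

In many applications of multi-agent reinforcement learning, such as tracking with a sensor network, no agent sees the state of the environment. A fusion center could summarize all observations and actions by the posterior distribution of the state, and then run temporal-difference (TD) learning on that distribution. Agents that communicate over a graph can only approximate the posterior. It is therefore important to know how much this approximation changes what they learn.

Kayaalp, Ghadieh and Sayed \cite{KGS} studied this question for decentralized partially observable Markov decision processes (Dec-POMDPs). In their diffusion strategy, each of $K$ agents raises its likelihood to a power $\beta$, pools beliefs geometrically with its neighbors, takes a TD step with $\ell_2$-regularization weight $\rho$, and averages parameters with its neighbors. Their main result \cite[Theorem 3]{KGS} compares the network centroid $w_{c,i}$ with a centrally trained parameter $w_i^\star$. For features with norm bound $\Bp$ and Lipschitz constant $\Lp$, it gives
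\begin{equation}\label{eq:old}
\limsup_{i\to\infty}\E\|w_i^\star-w_{c,i}\|=O\Big(\sqrt{\lambda_2+|\beta-K|+\tau}\,\Big)\qquad\text{if }\rho\ge0.75\,\gamma\Bp\Lp .
\end{equation}
Here $\lambda_2$ is the mixing rate of the network, and $\tau$ measures the error in the agents' transition models.

This result leaves two issues open. The first is whether the square root reflects the behavior of the algorithm. The second is the size of $\rho$. Regularization changes the value function that is learned, and the experiments in \cite{KGS} use $\rho=10^{-4}$ with $\Bp=\Lp=1$. The concluding section of \cite{KGS} asks for bounds without regularization, possibly under further assumptions. This paper addresses both issues.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item We show that the Kullback--Leibler (KL) disagreement between each local belief and the centralized posterior is at most twice the \emph{square} of the bound in \cite{KGS}. We also show that the first-order errors caused by the graph cancel in the network average of the beliefs (Theorem~\ref{th:belief}). Neither statement needs a new assumption.
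\item We remove the square root from \eqref{eq:old}. For smooth features we obtain, for every agent, the order
\begin{equation}\label{eq:new}
\lambda_2^2+\Rd\,\lambda_2+|\beta-K|+\tau ,
\end{equation}
where $\Rd$ is the spread of the local rewards (Theorem~\ref{th:main} and Corollary~\ref{cor}). Examples show that each of the four terms is necessary, and that without smoothness the order $\lambda_2$ cannot be improved (Theorem~\ref{th:lower}).
\item The bounds hold for every $\rho>\gamma^2\Bp^2/8$. At or below this value, the disagreement can be unbounded even if the belief mismatch is arbitrarily small (Theorem~\ref{th:reg}). For affine features, which include those in the experiments of \cite{KGS}, the bounds hold down to $\rho=0$ under an excitation condition and a small-mismatch condition. If the TD step bootstraps from the next posterior, neither affinity nor small mismatch is needed.
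\end{itemize}

\noindent\textbf{Paper Organization.} Sec.~\ref{sec:related} reviews related work. Secs.~\ref{sec:prelim} and \ref{sec:alg} describe the model and the algorithms. Sec.~\ref{sec:main} states the upper bounds, and Sec.~\ref{sec:tight} gives the examples that match them. The proofs are in the appendix.

\section{OTHER RELATED WORK}\label{sec:related}

The belief recursion of \cite{KGS} extends the diffusion HMM strategy of \cite{DHS1,DHS2}. The KL bounds in these works are linear in $\lambda_2$. To our knowledge, they and \eqref{eq:old} are the best available bounds for these algorithms. Zhaikhan and Sayed \cite{ZS} also combine social learning with reinforcement learning. They compare with the fully observed problem and require sufficiently many social learning updates. The works \cite{AG,CSMS} study fusion rules and the gap to centralized decisions when the state is fixed.

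The use of relative entropy to control a filter goes back to \cite{BK,COC}, and the use of Hilbert's projective metric to \cite{AZ,LO}. See \cite{CF,GACM} for recent work on this metric and on misspecified filters. Arguments based on the projective metric usually need the transition kernels to contract it strictly, which the Dobrushin condition of \cite{KGS} does not guarantee. We take the contraction in relative entropy, as in \cite{BK,DHS2,KGS}, and measure the perturbations in the projective metric. The two are linked by an elementary consequence of the inequalities of Hoeffding and Pinsker (Lemma~\ref{lem:tilt}). Its special case $\kl\le\dH^2/8$ is familiar from differential privacy \cite{CR}.

Decentralized TD learning with an observed state is analyzed in, for example, \cite{Sun,YZL}, and TD learning in heterogeneous environments in \cite{Man}. These analyses rest on the positive definiteness of the on-policy TD matrix \cite{TVR}. That property can fail here, because the algorithm bootstraps from a predicted belief and because local beliefs are not posteriors. Our stability proof follows the blocking method for products of random matrices under conditional excitation \cite{Guo,GL}; see also \cite{Dur}. It uses a pathwise telescoping argument in the spirit of \cite{SW}. The additional step is an exponential moment bound for the accumulated filtering error. The division of the analysis into network agreement and centroid error follows \cite{KGS}.

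\medskip\noindent\textbf{Notation.} The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|X\|_{L^p}\triangleq(\E\|X\|^p)^{1/p}$. We write $\ul(A)$ for the smallest eigenvalue of $(A+A^\T)/2$. For vectors or matrices $X_1,\dots,X_K$ indexed by the agents,
\[
X_c\triangleq\frac1K\sum_kX_k,\qquad \rms(X_k)\triangleq\Big(\frac1K\sum_k\|X_k\|_F^2\Big)^{1/2}.
\]
For a function $g$ on the states, $\osc g\triangleq\max g-\min g$ and $\nu(g)\triangleq\sum_s\nu(s)g(s)$. Hilbert's projective metric between positive probability vectors is $\dH(\nu,\nu')\triangleq\osc\log(\nu/\nu')$.

\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Model}

The state $s_i$ takes values in a finite set $\mathcal S$, and $s_0$ has a positive law $\eta_0$. Given $s_i$ and the past, the agents receive independent observations $\xi_{k,i}\sim L_k(\cdot|s_i)$. We write $L(\xi_i|s)\triangleq\prod_kL_k(\xi_{k,i}|s)$. Agent $k$ forms a belief $\mu_{k,i}$ as described in Sec.~\ref{sec:alg}, draws an action $a_{k,i}\sim\pi_k(\cdot|\mu_{k,i})$, and receives a reward $r_{k,i}$. The next state has law $\bT(\cdot|s_i,a_i)$, where $a_i$ is the joint action. The policies are arbitrary measurable maps.

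Let $\G_i$ be the $\sigma$-field generated by all observations and actions before time $i$. Write $(\bT^a\nu)(s)\triangleq\sum_{s'}\bT(s|s',a)\nu(s')$. The centralized prior $\eta_i\triangleq\mathbb P(s_i=\cdot\,|\G_i)$ and posterior $\mu_i\triangleq\mathbb P(s_i=\cdot\,|\G_i,\xi_i)$ satisfy
\begin{equation}
\mu_i(s)\propto L(\xi_i|s)\eta_i(s),\qquad \eta_{i+1}=\bT^{a_i}\mu_i .
\end{equation}

\subsection{Standard Inequalities}

If a random variable $X$ lies in an interval of length $l$, Jensen's inequality and Hoeffding's lemma \cite{Hoe} give
\begin{equation}\label{eq:hoef}
\E X\le\log\E e^X\le\E X+l^2/8 .
\end{equation}
For probability vectors $p$ and $\nu$,
\begin{equation}\label{eq:pinsker}
\|p-\nu\|^2\le\tfrac12\|p-\nu\|_1^2\le\kl(p\|\nu).
\end{equation}
The first inequality holds because the positive and negative parts of $p-\nu$ have equal mass. The second is Pinsker's inequality. The Dobrushin coefficient of a kernel $T$ is $\kappa(T)\triangleq\max_{s',s''}\frac12\|T(\cdot|s')-T(\cdot|s'')\|_1$. If $T$ preserves positivity, then
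\begin{equation}\label{eq:sdpi}
\kl(Tp\|T\nu)\le\kappa(T)\kl(p\|\nu),\qquad \dH(Tp,T\nu)\le\dH(p,\nu).
\end{equation}
The first bound is the strong data-processing inequality \cite{PW}. The second holds because every entry of $Tp/T\nu$ is an average of entries of $p/\nu$.

\section{MULTI-AGENT POLICY EVALUATION}\label{sec:alg}

\subsection{Decentralized Strategy}

We recall the diffusion strategy \cite[Algorithm 2]{KGS}. The combination matrix $C=[c_{\ell k}]$ is symmetric, doubly stochastic and primitive. Its second largest eigenvalue modulus is $\lambda_2<1$. Starting from fixed positive priors $\eta_{k,0}$, the agents compute
\begin{equation}\label{eq:dhs}
\mu_{k,i}(s)\propto\prod_\ell\big(L_\ell(\xi_{\ell,i}|s)^\beta\,\eta_{\ell,i}(s)\big)^{c_{\ell k}},\qquad \eta_{k,i+1}=\bT_k^{a_i}\mu_{k,i},
\end{equation}
where $\beta>0$. The local kernel $\bT_k^a$ depends only on the actions in the neighborhood of $k$. In \cite{KGS}, it is obtained by averaging $\bT(\cdot|s',a)$ over the remaining actions, which are drawn from the policies evaluated at the point mass on $s'$.

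The value of a belief $\mu$ is approximated by $\phi(\mu)^\T w$. Define
\begin{equation}\label{eq:xy}
x_{k,i}\triangleq\phi(\mu_{k,i}),\quad y_{k,i}\triangleq\phi(\eta_{k,i+1}),\quad H_{k,i}\triangleq x_{k,i}(x_{k,i}-\gamma y_{k,i})^\T,\quad d_{k,i}\triangleq r_{k,i}x_{k,i},
\end{equation}
and $A_{k,i}\triangleq2\rho I+H_{k,i}$, where $\gamma\in[0,1)$ and $\rho\ge0$. With learning rate $\alpha>0$, the TD step followed by averaging is
\begin{equation}\label{eq:net}
w_{k,i+1}=\sum_\ell c_{\ell k}\big[(I-\alpha A_{\ell,i})w_{\ell,i}+\alpha d_{\ell,i}\big].
\end{equation}

\subsection{Baseline Strategy}

The baseline \cite[Algorithm 3]{KGS} runs along the same trajectory, but trains on the centralized beliefs and the average reward. Let $x_i^\star\triangleq\phi(\mu_i)$, $y_i^\star\triangleq\phi(\eta_{i+1})$, $H_i^\star\triangleq x_i^\star(x_i^\star-\gamma y_i^\star)^\T$, $A_i^\star\triangleq2\rho I+H_i^\star$ and $d_i^\star\triangleq r_{c,i}x_i^\star$. Then
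\begin{equation}\label{eq:base}
w_{i+1}^\star=(I-\alpha A_i^\star)w_i^\star+\alpha d_i^\star .
\end{equation}
All initial parameters are deterministic.

We refer to these original recursions as \emph{prior bootstrapping}. We also study \emph{posterior bootstrapping}, in which both recursions use $y_{k,i}\triangleq\phi(\mu_{k,i+1})$ and $y_i^\star\triangleq\phi(\mu_{i+1})$ instead. This variant postpones each parameter update until the next belief exchange. It sends no additional messages.

\section{MAIN RESULTS}\label{sec:main}

We first bound the belief errors, then the distance of the agents from their centroid, and finally the distance of the centroid from the baseline.

\subsection{Belief Disagreement}

\subsubsection*{1) Modeling Conditions}

\begin{assumption}[\textbf{Likelihoods and transitions}]\label{as:model}
For each $k$, the likelihoods $L_k(\cdot|s)$ have a common support, on which $\osc\log L_k(\xi|\cdot)\le2B$. Each $\bT^a$ is irreducible, with $\kappa(\bT^a)\le\kappa<1$. Each $\bT_k^a$ has the same support as $\bT^a$, and on this support $|\log(\bT_k^a/\bT^a)|\le(K-d_{\min})\tau$, where $d_{\min}$ is the smallest neighborhood size.
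\end{assumption}

These conditions follow from those of \cite{KGS}; the last one is derived in the proof of \cite[Theorem 1]{KGS}. They keep all beliefs positive. The risks studied in \cite{KGS} are
\[
J_{k,i}\triangleq\E\kl(\mu_i\|\mu_{k,i}),\qquad\widetilde J_{k,i}\triangleq\E\kl(\eta_i\|\eta_{k,i}).
\]
With $\lambda\triangleq\max\{|1-K/\beta|,\lambda_2\}$, that work bounds the risks by $J_0$ and the parameter disagreement by a multiple of $\btv$, where
\begin{equation}
J_0\triangleq\frac{2\sqrt K\beta\lambda B+(K-d_{\min})\tau}{1-\kappa},\qquad\btv\triangleq2\big(1-e^{-J_0}\big)^{1/2}.
\end{equation}

\subsubsection*{2) Difference with the Centralized Belief}

We keep separate the errors due to the graph, the likelihood exponent and the transition models:
\begin{equation}
\epsilon_C\triangleq2\beta B\max_k\sum_\ell\Big|c_{\ell k}-\frac1K\Big|\le2\sqrt K\beta B\lambda_2,\qquad\epsilon_\beta\triangleq2B|\beta-K|,\qquad\epsilon_T\triangleq2(K-d_{\min})\tau .
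\end{equation}
With the convention $1/0=\infty$, we also set
\begin{equation}
t_C\triangleq\min\Big\{\frac1{1-\kappa(C)},\frac{2K}{1-\lambda_2^2}\Big\},\qquad h\triangleq2t_C(\epsilon_C+\epsilon_T).
\end{equation}
The constant $t_C$ bounds the meeting time of two coupled random walks on the graph. The constant $h$ bounds the limiting projective distance between any two agents (Lemma~\ref{lem:diam}).

\begin{theorem}[\textbf{Individual and average beliefs}]\label{th:belief}
Under Assumption~\ref{as:model}, define
\begin{equation}
\Delta_1\triangleq\frac{\epsilon_\beta+\epsilon_T+\epsilon_C}{\sqrt8\,(1-\sqrt\kappa)},\qquad\Delta_2\triangleq\frac{\epsilon_\beta+\epsilon_T+h^2}{\sqrt8\,(1-\sqrt\kappa)}.
\end{equation}
Then, for every agent $k$,
\begin{equation}\label{eq:b1}
\limsup_{i\to\infty}\max\{J_{k,i},\widetilde J_{k,i}\}\le\Delta_1^2\le2J_0^2 .
\end{equation}
Moreover, the network averages of the beliefs satisfy
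\begin{equation}\label{eq:b2}
\limsup_{i\to\infty}\max\big\{\|\mu_{c,i}-\mu_i\|_{L^2},\,\|\eta_{c,i}-\eta_i\|_{L^2}\big\}\le\Delta_2 .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:belief}.\end{proof}

Suppose that $\beta=K$ and $\tau=0$. By \eqref{eq:pinsker} and \eqref{eq:b1}, each belief is within $O(\lambda_2)$ of the centralized posterior. By \eqref{eq:b2}, their average is within $O(\lambda_2^2)$. The reason is that an observation which is overweighted by some agents is underweighted by others. The theorem shows that this cancellation survives the nonlinear recursion uniformly in time.

\subsection{Network Disagreement}

\begin{assumption}[\textbf{Features and rewards}]\label{as:feat}
On the simplex, $\|\phi(\nu)\|\le\Bp$ and $\|\phi(\nu)-\phi(\nu')\|\le\Lp\|\nu-\nu'\|$. The rewards satisfy $0\le r_{k,i}\le\Rm$.
\end{assumption}

This assumption is also made in \cite{KGS}. We let $\Rd\le\Rm$ be any constant with $\rms(r_{k,i}-r_{c,i})\le\Rd$ almost surely for all $i$. For a common team reward, $\Rd=0$.

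A sequence of positive semidefinite random matrices $\Sigma_j$ is called \emph{$(n,\omega)$-exciting}, for an integer $n\ge1$ and a number $\omega\ge0$, if
\begin{equation}\label{eq:pe}
\frac1n\sum_{j=i}^{i+n-1}\E[\Sigma_j|\G_i]\succeq\omega I\qquad\text{almost surely, for all }i .
\end{equation}
We apply this definition to $\Sigma_j^\star\triangleq x_j^\star x_j^{\star\T}$ and $\Sigma_{c,j}\triangleq K^{-1}\sum_kx_{k,j}x_{k,j}^\T$. Let
\[
\rho_\star\triangleq\min\Big\{\frac{\gamma^2\Bp^2}8,\frac{\gamma\Bp\Lp}{\sqrt2}\Big\},\qquad\Gamma\triangleq2\rho+2\Bp^2 .
\]
We consider three regimes, each with its own stability margin $\sigma>0$.
\begin{itemize}
\item[(R1)] \textbf{Original algorithm, general features.} Here $\sigma\triangleq2(\rho-\rho_\star)>0$ and $\alpha\le\sigma/\Gamma^2$.
\item[(R2)] \textbf{Original algorithm, affine features.} The map $\phi$ is affine, $\Sigma_j^\star$ is $(n,\omega)$-exciting, $\alpha\le\alpha_0$, and
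\begin{equation}\label{eq:small}
\sigma\triangleq2\rho+(1-\gamma)\omega>112\Bp\Lp\Delta_2+\Lp^2h^2 .
\end{equation}
\item[(R3)] \textbf{Posterior bootstrapping, general features.} Both $\Sigma_j^\star$ and $\Sigma_{c,j}$ are $(n,\omega)$-exciting, $\alpha\le\alpha_0$, and $\sigma\triangleq2\rho+(1-\gamma)\omega>0$.
\end{itemize}
In the last two regimes,
\begin{equation}\label{eq:alpha}
\alpha_0\triangleq\min\Big\{\frac{(1-\lambda_2)\sigma^3}{800\,n\Gamma^4},\ \frac{1-\sqrt\kappa}{80(\Gamma+\Bp\Lp)}\Big\}.
\end{equation}

Every sequence is $(1,0)$-exciting, so one may always take $\omega=0$ when $\rho>0$. For the identity features $\phi(\mu)=\mu$, a positive $\omega$ in (R2) can be read from the model. Suppose that all entries of $\eta_0$ and of the kernels $\bT^a$ are at least $p_{\min}>0$. Suppose also that the joint likelihoods $L(\cdot|s)$ are linearly independent, so that $\int|\sum_sv(s)L(\xi|s)|\,d\xi\ge\chi\|v\|$ for some $\chi>0$. Then
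\[
\E\big[|v^\T\mu_i|\,\big|\,\G_i\big]=\int\Big|\sum_sv(s)\eta_i(s)L(\xi|s)\Big|d\xi\ge\chi p_{\min}\|v\|,
\]
and Jensen's inequality gives \eqref{eq:pe} for $\Sigma_j^\star$ with $n=1$ and $\omega=\chi^2p_{\min}^2$.

Let $\mathcal C\triangleq C\otimes I$ and $\mathcal A_t\triangleq\diag\{A_{k,t}\}_{k=1}^K$. With later factors on the left, define
\[
\Phi_{i,j}\triangleq\prod_{t=j}^{i-1}\mathcal C(I-\alpha\mathcal A_t),\qquad\Phi^\star_{i,j}\triangleq\prod_{t=j}^{i-1}(I-\alpha A_t^\star).
\]

\begin{lemma}[\textbf{Exponential stability}]\label{lem:stab}
Under Assumptions~\ref{as:model}--\ref{as:feat} and any one of (R1)--(R3), there is a deterministic $i_0$ such that
\begin{equation}\label{eq:stab}
\max\big\{\|\Phi_{i,j}\|_{L^4},\|\Phi^\star_{i,j}\|_{L^4}\big\}\le\tfrac43e^{-\alpha\sigma(i-j)/2}\qquad\text{for all }i\ge j\ge i_0 .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:stab}.\end{proof}

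The lemma requires neither stationarity nor mixing of the beliefs. In the remaining results, $Q\triangleq\Rm(1+16\Bp^2/\sigma)$.

\begin{theorem}[\textbf{Network agreement}]\label{th:net}
Under the conditions of Lemma~\ref{lem:stab},
\begin{equation}
\limsup_{i\to\infty}\big\|\rms(w_{k,i}-w_{c,i})\big\|_{L^4}\le\Dn\triangleq\frac{\alpha\lambda_2}{1-\lambda_2}\Big(2\Bp\Rd+\frac{Q\Lp h}2\Big).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:net}.\end{proof}

The corresponding bound in \cite[Theorem 2]{KGS} is of order $\alpha\lambda_2$. Here that order is multiplied by the spread of the rewards and beliefs.

\subsection{Performance of Diffusion Policy Evaluation}

We call $\phi$ \emph{$G_\phi$-smooth} if, for every $\nu$ in the simplex, there is a matrix $M_\nu$ such that
\[
\|\phi(\nu')-\phi(\nu)-M_\nu(\nu'-\nu)\|\le G_\phi\|\nu'-\nu\|^2\qquad\text{for all }\nu'\text{ in the simplex}.
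\]
Maps with a Lipschitz derivative are smooth, and affine maps have $G_\phi=0$. The next theorem is our main result.

\begin{theorem}[\textbf{Disagreement with the baseline}]\label{th:main}
Under Assumptions~\ref{as:model}--\ref{as:feat} and any one of (R1)--(R3),
\begin{equation}\label{eq:main1}
\limsup_{i\to\infty}\E\|w_i^\star-w_{c,i}\|\le\frac{4Q\Lp}\sigma\min\{\Delta_1,\sqrt2\}\le\frac{3Q\Lp}\sigma\,\btv^2 .
\end{equation}
If $\phi$ is $G_\phi$-smooth, then also
\begin{equation}\label{eq:main2}
\limsup_{i\to\infty}\E\|w_i^\star-w_{c,i}\|\le\frac4\sigma\bigg[Q\Lp\Delta_2+\Big(\frac{QG_\phi}{16}+\frac{\Rm\Bp\Lp^2}{2\sigma}\Big)h^2+\Lp h\Big(\frac{\Rd}4+\Bp\Dn\Big)\bigg].
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

In the range $\rho\ge0.75\gamma\Bp\Lp$ of \cite[Theorem 3]{KGS}, regime (R1) has $\sigma\ge0.08\gamma\Bp\Lp$. Up to an absolute constant, \eqref{eq:main1} is then at most the bound of that theorem with $\btv$ replaced by $\btv^2$. The bound \eqref{eq:main2} gains a further order in the effect of the graph.

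\begin{corollary}[\textbf{Order for individual agents}]\label{cor}
Under the conditions of \eqref{eq:main2}, let $\lambda_2\le(2K)^{-1/2}$, $|\beta-K|\le1$ and $\tau\le1$. Then every agent satisfies
\begin{equation}\label{eq:cor}
\limsup_{i\to\infty}\E\|w_i^\star-w_{k,i}\|\le c\,\big(\lambda_2^2+\Rd\lambda_2+|\beta-K|+\tau\big),
\end{equation}
where $c$ depends only on $K,B,\kappa,\sigma,\Rm,\Bp,\Lp$ and $G_\phi$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

For example, take a common reward, $\beta=K$ and $\tau=0$. On a fixed graph, performing $N$ combination rounds per step replaces $\lambda_2$ by $\lambda_2^N$. The bound \eqref{eq:cor} then decays as $\lambda_2^{2N}$, while \eqref{eq:old} decays as $\lambda_2^{N/2}$. Asymptotically, a given accuracy is guaranteed with one quarter as many rounds.

\section{TIGHTNESS OF THE RESULTS}\label{sec:tight}

The examples in this section use the original algorithm with any $\gamma\in(0,1)$ and $0<\alpha\le1/\Gamma$. They have $\mathcal S=\{-1,1\}$, uniform initial priors and zero initial parameters. They satisfy Assumptions~\ref{as:model}--\ref{as:feat}, as well as the modeling conditions of \cite{KGS}. We write $\sm(\nu)\triangleq\nu(1)-\nu(-1)$.

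\medskip\noindent\textbf{Model A.} There are two agents, with $c_{11}=c_{22}=(1+\lambda_2)/2$. The states are independent and uniform whatever the actions, so $\kappa=\tau=0$. Agent 1 observes $\xi\in\{-1,1\}$ with $L_1(\xi|s)\propto e^{\vartheta\xi s}$. Agent 2 observes a constant.

\medskip\noindent\textbf{Model B.} There are three agents on the path $1$--$2$--$3$ with self-loops, and $\beta=3$. All observations are constant, so $\epsilon_C=\epsilon_\beta=0$. Only agent 1 has a choice of action, $a_1\in\{-1,1\}$, and $\bT(s|s',a)=(1+\varepsilon a_1s)/2$ with $0<\varepsilon<1$. Its policy chooses $a_1=1$ at positive beliefs and chooses uniformly at point masses. Hence agents 1 and 2 use the true kernel, agent 3 uses the uniform kernel, and $(K-d_{\min})\tau=-\log(1-\varepsilon)$.

\begin{theorem}[\textbf{Matching lower bounds}]\label{th:lower}
Let $\vartheta=\frac12\log3$.
\begin{itemize}
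\item[(a)] In Model A, take $\phi=\sm$. Let the two rewards be $1-\Rd$ and $1+\Rd$ when $s_i=1$, and zero otherwise, where $0\le\Rd\le1$. Fix $\rho\ge0$ and put $\zeta\triangleq1/(1+8\rho)$. As $\lambda_2\to0$ and $\beta\to2$,
\begin{align*}
\lim_{i\to\infty}\E[w_i^\star-w_{c,i}]={}&\frac{3\vartheta\zeta}8\Big[(1+\zeta)\vartheta\lambda_2^2+2\Rd\lambda_2+(2\zeta-1)(\beta-2)\Big]\\
&+o\big(\lambda_2^2+\Rd\lambda_2+|\beta-2|\big).
\end{align*}
\item[(b)] In Model B, take $\phi=\sm$, unit rewards and $\rho=1$. Then $\lim_i(w_i^\star-w_{c,i})=\varepsilon/6+O(\varepsilon^3)$.
\item[(c)] In Model A, take $\phi=\big||\sm|-\frac12\big|$, unit rewards, $\beta=2$ and $\rho=1$. Then $\lim_i(w_{c,i}-w_i^\star)=\frac38\vartheta\lambda_2+O(\lambda_2^2)$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

For small $\alpha$, the examples with $\rho=1$ lie in (R1). Example (a) with $\rho=0$ lies in (R2), with $\omega=1/4$, once $\lambda_2$ and $|\beta-2|$ are also small. Parts (a) and (b) therefore show that no term of \eqref{eq:cor} can be replaced by one of smaller order. Part (c) shows that \eqref{eq:main1} has the optimal order for Lipschitz features, even with a common reward.

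\begin{theorem}[\textbf{When regularization is necessary}]\label{th:reg}
Let $\gamma\in(0,1)$.
\begin{itemize}
\item[(a)] For every $\Bp>0$, there is a model with smooth features, $\lambda_2=\tau=0$ and $\rho_\star=\gamma^2\Bp^2/8$, in which $\Sigma_j^\star$ and $\Sigma_{c,j}$ are exciting with some $\omega>0$, and
\[
\|w_i^\star-w_{c,i}\|\to\infty\qquad\text{for all }\beta\ne K,\quad0\le\rho\le\rho_\star,\quad0<\alpha\le1/\Gamma .
\]
\item[(b)] There are a model with affine features and a value of $\beta$ such that $\Sigma_j^\star$ is exciting with some $\omega>0$, and $\E\|w_i^\star-w_{c,i}\|\to\infty$ for $\rho=0$ and all $0<\alpha\le1/\Gamma$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:reg}.\end{proof}

In part (a), $\btv\to0$ as $\beta\to K$. Together with Theorem~\ref{th:main}, this identifies $\gamma^2\Bp^2/8$ as the exact threshold for the original algorithm over all Lipschitz features of norm at most $\Bp$. Part (b) shows that a small-mismatch condition such as \eqref{eq:small} cannot be dropped from (R2).

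\section{CONCLUDING REMARKS}

We determined the order of the disagreement between diffusion policy evaluation and its centralized baseline in terms of the mixing rate, the reward spread, the likelihood exponent and the transition error. We also found the worst-case regularization threshold of the algorithm, and gave two settings in which no regularization is needed.

The lower bounds concern the exponents in \eqref{eq:new}, with the other parameters fixed. We do not claim that the dependence on $K$, $\kappa$ and $\sigma$, or the learning rate bound \eqref{eq:alpha}, is optimal. The best dependence on $K$ for large sparse graphs is a natural next question.

\section*{APPENDIX}
\setcounter{subsection}{0}

Throughout, $q\triangleq\sqrt\kappa$. Lemmas~\ref{lem:tilt}--\ref{lem:block} are proved in Appendix~\ref{app:aux}, independently of the results above. The deterministic sequence $h_i\downarrow h$ is the one in Lemma~\ref{lem:diam}.

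\subsection{Proof of Theorem~\ref{th:belief}}\label{app:belief}

Let $\mathsf B_i\nu\propto L(\xi_i|\cdot)\nu$ denote the centralized Bayes update. If $\nu$ is positive and $\G_i$-measurable, then
\begin{equation}\label{eq:bayes}
\E\big[\kl(\mu_i\|\mathsf B_i\nu)\,\big|\,\G_i\big]\le\kl(\eta_i\|\nu).
\end{equation}
Indeed, the right side is the divergence between the joint laws $\eta_i(s)L(\xi|s)$ and $\nu(s)L(\xi|s)$. By the chain rule, it equals the left side plus the divergence between their $\xi$-marginals.

The recursion \eqref{eq:dhs} can be written as
\begin{equation}\label{eq:tilted}
\mu_{k,i}\propto e^{g_{k,i}}\,\mathsf B_i\nu_{k,i},\qquad\nu_{k,i}\propto\prod_\ell\eta_{\ell,i}^{c_{\ell k}},\qquad g_{k,i}\triangleq\sum_\ell(\beta c_{\ell k}-1)\log L_\ell(\xi_{\ell,i}|\cdot).
\end{equation}
Since $C$ is doubly stochastic, $g_{c,i}=(\beta/K-1)\sum_\ell\log L_\ell(\xi_{\ell,i}|\cdot)$. Assumption~\ref{as:model} therefore gives
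\begin{equation}\label{eq:pert}
\osc g_{c,i}\le\epsilon_\beta,\qquad\osc(g_{k,i}-g_{c,i})\le\epsilon_C,\qquad\dH(\eta_{k,i+1},\bT^{a_i}\mu_{k,i})\le\epsilon_T .
\end{equation}

\emph{Individual beliefs.} The arithmetic-geometric mean inequality gives $\sum_s\prod_\ell\eta_{\ell,i}(s)^{c_{\ell k}}\le1$. Hence $\kl(\eta_i\|\nu_{k,i})\le\sum_\ell c_{\ell k}\kl(\eta_i\|\eta_{\ell,i})$. Combining this with Lemma~\ref{lem:tilt}, Minkowski's inequality and \eqref{eq:bayes}--\eqref{eq:pert} yields the first of the bounds
\[
J_{k,i}^{1/2}\le\max_\ell\widetilde J_{\ell,i}^{1/2}+\frac{\epsilon_\beta+\epsilon_C}{\sqrt8},\qquad\widetilde J_{k,i+1}^{1/2}\le qJ_{k,i}^{1/2}+\frac{\epsilon_T}{\sqrt8}.
\]
The second follows in the same way from \eqref{eq:sdpi} and \eqref{eq:pert}. The initial risks are finite, so iteration bounds both upper limits by $\Delta_1$. Finally, $\epsilon_\beta+\epsilon_C+\epsilon_T\le2(1-\kappa)J_0$ and $1-\kappa\le2(1-q)$. Thus $\Delta_1\le\sqrt2J_0$, which proves \eqref{eq:b1}.

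\emph{Average belief.} Let $\mu_{g,i}\propto\prod_k\mu_{k,i}^{1/K}$ and $\eta_{g,i}\propto\prod_k\eta_{k,i}^{1/K}$. Averaging the logarithm of \eqref{eq:tilted} over $k$ gives the exact identity
\begin{equation}\label{eq:exact}
\mu_{g,i}\propto e^{g_{c,i}}\,\mathsf B_i\eta_{g,i},
\end{equation}
in which the graph does not appear. By \eqref{eq:pert} and the convexity of $\osc$, the vector $\eta_{g,i+1}$ is within projective distance $\epsilon_T$ of the normalized geometric mean of the vectors $\bT^{a_i}\mu_{k,i}$. Lemmas~\ref{lem:gm} and \ref{lem:diam} then give
\[
\dH(\eta_{g,i+1},\bT^{a_i}\mu_{g,i})\le\epsilon_T+h_i^2/8 .
\]
Define $Y_i\triangleq\kl(\mu_i\|\mu_{g,i})^{1/2}$, which is $\G_{i+1}$-measurable, and $\delta_i\triangleq(\epsilon_\beta+\epsilon_T+h_i^2/8)/\sqrt8$. Lemma~\ref{lem:tilt} and \eqref{eq:sdpi} imply
\begin{equation}\label{eq:prior}
\kl(\eta_{i+1}\|\eta_{g,i+1})^{1/2}\le qY_i+(\epsilon_T+h_i^2/8)/\sqrt8 .
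\end{equation}
Applying Lemma~\ref{lem:tilt} to \eqref{eq:exact}, followed by the conditional Minkowski inequality and \eqref{eq:bayes}, we obtain
\begin{equation}\label{eq:drift}
\E[Y_{i+1}^2|\G_{i+1}]^{1/2}\le qY_i+\delta_i .
\end{equation}
The same argument shows that $Y_0\in L^2$. With $\delta\triangleq\lim_i\delta_i$, we therefore have
\begin{equation}\label{eq:Ylim}
\limsup_i\|Y_i\|_{L^2}\le\frac\delta{1-q},\qquad\text{and}\qquad\frac\delta{1-q}+\frac{h^2}{2\sqrt8}\le\Delta_2 .
\end{equation}
Lastly, \eqref{eq:pinsker}, \eqref{eq:prior} and Lemma~\ref{lem:gm} give the pathwise bounds
\begin{equation}\label{eq:path}
\|\mu_{c,i}-\mu_i\|\le Y_i+\frac{h_i^2}{2\sqrt8},\qquad\|\eta_{c,i+1}-\eta_{i+1}\|\le qY_i+\delta_i+\frac{h_i^2}{2\sqrt8}.
\end{equation}
Together with \eqref{eq:Ylim}, they prove \eqref{eq:b2}.\qed

\subsection{Proof of Lemma~\ref{lem:stab}}\label{app:stab}

In every regime, $\|A_{k,t}\|\le\Gamma$, $\|A_t^\star\|\le\Gamma$ and $\sigma\le\Gamma$.

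\emph{Regime (R1).} Let $x$ and $y$ be any two feature vectors, and let $v$ be a unit vector. Put $u=v^\T x$ and $u'=v^\T y$. Since the simplex has diameter at most $\sqrt2$,
\[
u^2-\gamma uu'\ge-\gamma^2\Bp^2/4,\qquad u^2-\gamma uu'\ge\gamma u(u-u')\ge-\sqrt2\gamma\Bp\Lp .
\]
Hence $A=2\rho I+x(x-\gamma y)^\T$ satisfies $\ul(A)\ge\sigma$, and
\begin{equation}\label{eq:R1}
\|I-\alpha A\|^2\le1-2\alpha\sigma+\alpha^2\Gamma^2\le e^{-\alpha\sigma}.
\end{equation}
As $\|\mathcal C\|=1$, this proves \eqref{eq:stab}.

For (R2) and (R3), let $m\triangleq\lceil9\Gamma^2/\sigma^2\rceil\le10\Gamma^2/\sigma^2$, $N\triangleq nm$ and $z\triangleq\alpha N\Gamma$. By \eqref{eq:alpha},
\begin{equation}\label{eq:z}
z\le\frac1{80},\qquad\frac{10z^2}{1-\lambda_2}\le\frac{\alpha N\sigma}8 .
\end{equation}

\emph{Step 1: the margin over one block.} In this step, sums run over a block $t=t_0,\dots,t_0+N-1$. For vectors $x_t$ of norm at most $\Bp$, the inequality $2uu'\le u^2+u'^2$ gives
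\begin{equation}\label{eq:tel}
\sum_tv^\T x_t(x_t-\gamma x_{t+1})^\T v\ge(1-\gamma)\sum_t(v^\T x_t)^2-\Bp^2/2\qquad\text{if }\|v\|=1 .
\end{equation}
Let $\Sigma_t$ be $\Sigma_t^\star$ or, in (R3), either of the two exciting sequences. Define
\[
\Lambda_0\triangleq2\rho N+(1-\gamma)\ul\Big(\sum_t\Sigma_t\Big)-\Bp^2/2 .
\]
Divide the block into $m$ windows of length $n$. From the sum of $\Sigma_t$ over each window, subtract its conditional mean at the start of that window. Since $\Sigma_t$ is $\G_{t+1}$-measurable, the results are martingale differences. Each has mean squared Frobenius norm at most $n^2\Bp^4$, conditionally on $\G_{t_0}$. Orthogonality and \eqref{eq:pe} yield
\begin{equation}\label{eq:L0}
\E[\Lambda_0|\G_{t_0}]\ge N\sigma-(1-\gamma)\Bp^2N/\sqrt m-\Bp^2/2 .
\end{equation}

In (R3), set $\Lambda\triangleq\Lambda_0$. By \eqref{eq:tel}, it is a lower bound for $\ul(\sum_tA_t^\star)$ when $\Sigma_t=\Sigma_t^\star$. Averaging \eqref{eq:tel} over the agents shows that it is a lower bound for $\ul(\sum_tA_{c,t})$ when $\Sigma_t=\Sigma_{c,t}$.

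In (R2), set $\Lambda\triangleq\ul(\sum_tA_t^\star)$. By \eqref{eq:tel},
\[
\Lambda\ge\Lambda_0-\gamma\Big\|\sum_tx_t^\star(x_{t+1}^\star-y_t^\star)^\T\Big\|_F .
\]
Since $\E[\mu_{t+1}|\G_{t+1}]=\eta_{t+1}$ and $\phi$ is affine, $\E[x_{t+1}^\star|\G_{t+1}]=y_t^\star$. The last sum thus consists of martingale differences with conditional second moments at most $\Bp^4$. Its norm has conditional mean at most $\Bp^2\sqrt N\le\Bp^2N/\sqrt m$.

In both regimes, $\Lambda$ is $\G_{t_0+N}$-measurable and $|\Lambda|\le N\Gamma$. Using \eqref{eq:L0}, $\Bp^2\le\Gamma/2$ and $\sqrt m\ge3\Gamma/\sigma$, we get
\[
\E[\Lambda|\G_{t_0}]\ge N\sigma-\tfrac32\Bp^2N/\sqrt m\ge\tfrac34N\sigma .
\]
The conditional form of \eqref{eq:hoef} now gives
\begin{equation}\label{eq:mgf}
\E[e^{-8\alpha\Lambda}|\G_{t_0}]\le\exp(-6\alpha N\sigma+32z^2).
\end{equation}

\emph{Step 2: products of blocks.} Divide $j,\dots,i-1$ into $b$ complete blocks, followed by fewer than $N$ indices. Let $\Lambda^{(1)},\dots,\Lambda^{(b)}$ be the variables of Step 1 for the product under consideration. The factors outside the complete blocks contribute at most $e^z$. By Lemma~\ref{lem:block}, each of $\|\Phi_{i,j}\|$ and $\|\Phi_{i,j}^\star\|$ is bounded by an expression
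\begin{equation}\label{eq:prod}
\Xi\cdot\exp\Big(z+\frac{6bz^2}{1-\lambda_2}-\alpha\sum_{l=1}^b\Lambda^{(l)}\Big).
\end{equation}
Here $\Xi=1$, except for $\Phi_{i,j}$ in (R2), where $\Xi\triangleq\exp\big(\alpha\sum_{t=j}^{j+bN-1}\|H_{c,t}-H_t^\star\|\big)$. Successive conditioning with \eqref{eq:mgf}, followed by \eqref{eq:z}, bounds the $L^8$ norm of the exponential factor in \eqref{eq:prod} by
\begin{equation}\label{eq:L8}
\exp\Big(z+\frac{10bz^2}{1-\lambda_2}-\frac34\alpha\sigma bN\Big)\le\exp\Big(z-\frac58\alpha\sigma bN\Big).
\end{equation}

\emph{Step 3: the accumulated filtering error in (R2).} By \eqref{eq:small}, we can choose $\Delta'>\Delta_2$ and $h'>h$ with $112\Bp\Lp\Delta'+\Lp^2h'^2\le\sigma$. By \eqref{eq:Ylim} and \eqref{eq:path}, there is a deterministic $i_0$ such that, for all $t\ge i_0$,
\[
h_t\le h',\qquad\delta_t\le(1-q)\Delta',\qquad\E Y_t\le\Delta',
\]
and both distances in \eqref{eq:path} are at most $Y_t+\Delta'$. These distances are also at most $\sqrt2$, and $\min\{Y,\sqrt2\}\le\frac52Y/(1+Y)$ for $Y\ge0$. Since $\phi$ is affine, $x_{c,t}=\phi(\mu_{c,t})$ and $y_{c,t}=\phi(\eta_{c,t+1})$. Thus \eqref{eq:Hc} gives
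\begin{equation}\label{eq:Hpath}
\|H_{c,t}-H_t^\star\|\le10\Bp\Lp\frac{Y_t}{1+Y_t}+4\Bp\Lp\Delta'+\frac{\Lp^2h'^2}8 .
\end{equation}
Let $\theta\triangleq80\alpha\Bp\Lp/(1-q)$. By \eqref{eq:alpha}, $\theta\le1$ and $\theta\Delta'\le\alpha\sigma/(1-q)\le1/80$. Concavity and \eqref{eq:drift} imply
\[
\E[(1+Y_{t+1})^\theta|\G_{t+1}]\le(1+qY_t+\delta_t)^\theta\le(1+Y_t)^\theta\exp\Big(\theta\delta_t-\theta(1-q)\frac{Y_t}{1+Y_t}\Big).
\]
Therefore
\[
(1+Y_l)^\theta\exp\sum_{t=j}^{l-1}\Big(\theta(1-q)\frac{Y_t}{1+Y_t}-\theta\delta_t\Big),\qquad l\ge j,
\]
is a supermartingale with respect to $\G_{l+1}$. For $j\ge i_0$, its initial mean is at most $e^{\theta\Delta'}$. Dropping the factor $(1+Y_l)^\theta\ge1$ at $l=j+bN$, we find
\[
\E\exp\Big(80\alpha\Bp\Lp\sum_{t=j}^{j+bN-1}\frac{Y_t}{1+Y_t}\Big)\le\exp\Big(\frac1{80}+80\alpha\Bp\Lp\Delta'bN\Big).
\]
With \eqref{eq:Hpath}, this yields
\begin{equation}\label{eq:Xi}
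\|\Xi\|_{L^8}\le\exp\Big(\frac1{80}+\alpha bN\Big(14\Bp\Lp\Delta'+\frac{\Lp^2h'^2}8\Big)\Big)\le\exp\Big(\frac1{80}+\frac{\alpha\sigma bN}8\Big).
\end{equation}
The final bound in \eqref{eq:Xi} also holds when $\Xi=1$.

Apply the Cauchy--Schwarz inequality to \eqref{eq:prod}, using \eqref{eq:L8} and \eqref{eq:Xi}. Since $\alpha\sigma(i-j-bN)\le z$, both $L^4$ norms in \eqref{eq:stab} are at most $e^{3z/2+1/80}e^{-\alpha\sigma(i-j)/2}$. The prefactor is less than $4/3$.\qed

\subsection{Proof of Theorem~\ref{th:net}}\label{app:net}

In all regimes $\alpha\sigma\le1$, so
\begin{equation}\label{eq:sum}
\frac43\alpha\sum_{l\ge0}e^{-\alpha\sigma l/2}\le\frac43\Big(\alpha+\frac2\sigma\Big)\le\frac4\sigma .
\end{equation}
Let $\mathcal W_i\triangleq\col\{w_{k,i}\}$. Iterating \eqref{eq:net} gives
\[
\mathcal W_i=\Phi_{i,i_0}\mathcal W_{i_0}+\alpha\sum_{j=i_0}^{i-1}\Phi_{i,j+1}\,\mathcal C\col\{d_{k,j}\}.
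\]
At every fixed time the iterates are bounded by a deterministic constant, and $\|d_{k,j}\|\le\Rm\Bp$. Lemma~\ref{lem:stab} and \eqref{eq:sum} therefore give
\begin{equation}\label{eq:W}
\limsup_i\|\rms(w_{k,i})\|_{L^4}\le W\triangleq4\Rm\Bp/\sigma .
\end{equation}
Note that $Q=\Rm+4\Bp W$ and $\|w_{c,i}\|\le\rms(w_{k,i})$.

Let $\mathcal P\triangleq K^{-1}\one\one^\T\otimes I$ and $\check{\mathcal W}_i\triangleq(I-\mathcal P)\mathcal W_i$. The matrix $\mathcal C-\mathcal P$ has norm $\lambda_2$ and annihilates vectors with equal blocks. Hence
\[
\check{\mathcal W}_{i+1}=(\mathcal C-\mathcal P)\Big[(I-\alpha\mathcal A_i)\check{\mathcal W}_i+\alpha\col\big\{d_{k,i}-r_{c,i}x_{c,i}-(H_{k,i}-H_{c,i})w_{c,i}\big\}\Big].
\]
We have $\lambda_2\|I-\alpha\mathcal A_i\|\le(1+\lambda_2)/2$. This follows from \eqref{eq:R1} in (R1), and from $\alpha\Gamma\le(1-\lambda_2)/2$ in the other regimes. Also, $d_{k,i}-r_{c,i}x_{c,i}=(r_{k,i}-r_{c,i})x_{k,i}+r_{c,i}(x_{k,i}-x_{c,i})$. By Lemma~\ref{lem:feat}, the quantity $V_i\triangleq\rms(w_{k,i}-w_{c,i})$ satisfies
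\[
V_{i+1}\le\frac{1+\lambda_2}2V_i+\alpha\lambda_2\Big(\Bp\Rd+\frac{\Rm\Lp h_i}4+\Bp\Lp h_i\|w_{c,i}\|\Big).
\]
Taking $L^4$ norms and using \eqref{eq:W} completes the proof.\qed

\subsection{Proofs of Theorem~\ref{th:main} and Corollary~\ref{cor}}\label{app:main}

Let $e_i\triangleq w_{c,i}-w_i^\star$. Averaging \eqref{eq:net} and subtracting \eqref{eq:base} gives
\[
e_{i+1}=(I-\alpha A_i^\star)e_i+\alpha f_i,\qquad f_i\triangleq\frac1K\sum_k\big[r_{k,i}(x_{k,i}-x_i^\star)-(H_{k,i}-H_i^\star)w_{k,i}\big].
\]
Thus $e_i=\Phi^\star_{i,i_0}e_{i_0}+\alpha\sum_{j=i_0}^{i-1}\Phi^\star_{i,j+1}f_j$. H\"older's inequality, Lemma~\ref{lem:stab} and \eqref{eq:sum} imply
\begin{equation}\label{eq:ef}
\limsup_i\E\|e_i\|\le\frac4\sigma\limsup_i\|f_i\|_{L^{4/3}} .
\end{equation}
Below we use $\|XX'\|_{L^{4/3}}\le\|X\|_{L^2}\|X'\|_{L^4}$.

\emph{Proof of \eqref{eq:main1}.} Let $\Delta\triangleq\min\{\Delta_1,\sqrt2\}$. By \eqref{eq:pinsker} and \eqref{eq:b1}, the upper limits of $\|x_{k,i}-x_i^\star\|_{L^2}$ and $\|y_{k,i}-y_i^\star\|_{L^2}$ are at most $\Lp\Delta$. Moreover,
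\[
\|f_i\|\le\Rm\rms(x_{k,i}-x_i^\star)+\rms(H_{k,i}-H_i^\star)\rms(w_{k,i}).
\]
By \eqref{eq:Hk} and \eqref{eq:W}, $\limsup_i\|f_i\|_{L^{4/3}}\le(\Rm+4\Bp W)\Lp\Delta=Q\Lp\Delta$. This proves the first inequality. The second follows from
\[
4\Delta\le4\sqrt2\min\{J_0,1\}\le4\sqrt2\,\frac{1-e^{-J_0}}{1-e^{-1}}\le3\btv^2 .
\]

\emph{Proof of \eqref{eq:main2}.} Separate the network averages from the deviations:
\begin{align*}
f_i={}&r_{c,i}(x_{c,i}-x_i^\star)-(H_{c,i}-H_i^\star)w_{c,i}\\
&+\frac1K\sum_k(r_{k,i}-r_{c,i})(x_{k,i}-x_{c,i})-\frac1K\sum_k(H_{k,i}-H_{c,i})(w_{k,i}-w_{c,i}).
\end{align*}
Expand $\phi$ around $\mu_{c,i}$. The linear terms sum to zero over $k$, so Lemma~\ref{lem:feat} gives $\|x_{c,i}-\phi(\mu_{c,i})\|\le G_\phi h_i^2/16$. The same argument applies to $y_{c,i}$ under either form of bootstrapping. By \eqref{eq:b2}, the upper limits of $\|x_{c,i}-x_i^\star\|_{L^2}$ and $\|y_{c,i}-y_i^\star\|_{L^2}$ are at most $\mathcal E\triangleq\Lp\Delta_2+G_\phi h^2/16$. We bound the four terms of $f_i$ in order, using Lemma~\ref{lem:feat}, \eqref{eq:W} and Theorem~\ref{th:net}:
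\[
\limsup_i\|f_i\|_{L^{4/3}}\le\Rm\mathcal E+\Big(4\Bp\mathcal E+\frac{\Lp^2h^2}8\Big)W+\frac{\Rd\Lp h}4+\Bp\Lp h\Dn .
\]
Substitution into \eqref{eq:ef} gives \eqref{eq:main2}.

\emph{Proof of Corollary~\ref{cor}.} Any two columns of $C$ differ by at most $\sqrt2\lambda_2$ in Euclidean norm. Hence $\kappa(C)\le\lambda_2\sqrt{K/2}\le1/2$ and $t_C\le2$. Using also $\alpha\le1/\sigma$, we get
\[
h=O(\lambda_2+\tau),\qquad\Delta_2=O(\lambda_2^2+|\beta-K|+\tau),\qquad\Dn=O\big(\lambda_2(\Rd+\lambda_2+\tau)\big).
\]
The claim follows from \eqref{eq:main2}, Theorem~\ref{th:net} and $\|w_{k,i}-w_{c,i}\|\le\sqrt K\,V_i$.\qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}

In Model A all priors are uniform at all times. With $u\triangleq\beta/2-1$,
\begin{equation}\label{eq:modelA}
\sm(\mu_i)=\xi_{1,i}\tanh\vartheta,\qquad\sm(\mu_{k,i})=\xi_{1,i}m_k,\qquad m_{1,2}\triangleq\tanh\big(\vartheta(1+u)(1\pm\lambda_2)\big).
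\end{equation}
For a pair of numbers $X_1,X_2$, write $\check X\triangleq(X_1-X_2)/2$. At $\vartheta=\frac12\log3$, the function $\tanh$ and its first two derivatives equal $\frac12$, $\frac34$ and $-\frac34$. Therefore
\begin{equation}\label{eq:taylor}
m_c-\tfrac12=\tfrac34\vartheta u-\tfrac38\vartheta^2\lambda_2^2+o(|u|+\lambda_2^2),\qquad\check m=\tfrac34\vartheta\lambda_2(1+o(1)).
\end{equation}

(a) The coefficients $A^\star=2\rho+\frac14=1/(4\zeta)$ and $A_k=2\rho+m_k^2$ are deterministic and lie in $(0,\Gamma]$. The mean forcing terms are $\E d_i^\star=\frac18$ and $b_k\triangleq\E d_{k,i}$, where $b_{1,2}=(1\mp\Rd)m_{1,2}/4$. The means of the iterates thus follow contracting affine recursions. The baseline mean converges to $\zeta/2$. The limits $w_1,w_2$ of the agents' means satisfy
\[
A_cw_c+\check A\check w=b_c,\qquad\check w=\frac{\alpha\lambda_2(\check b-\check Aw_c)}{1-\lambda_2+\alpha\lambda_2A_c}.
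\]
These limits stay bounded, since the $A_k$ stay away from zero. As $\check A=O(\lambda_2)$ and $\check b=O(\lambda_2+\Rd)$, we have $\check A\check w=o(\lambda_2^2+\Rd\lambda_2)$. Now $A_c=2\rho+m_c^2+\check m^2$ and $b_c=(m_c-\Rd\check m)/4$, so
\[
A_c\Big(\frac\zeta2-w_c\Big)=\frac{2\zeta-1}4\Big(m_c-\frac12\Big)+\frac\zeta2\check m^2+\frac{\Rd}4\check m+o(|u|+\lambda_2^2+\Rd\lambda_2).
\]
Inserting \eqref{eq:taylor} and using $A_c\to1/(4\zeta)$ proves the claim.

(b) For $i\ge1$, the beliefs in Model B are deterministic and constant in time. We have $\sm(\mu_i)=\varepsilon$ and $\sm(\mu_{k,i})=\tanh\big((1-c_{3k})\operatorname{artanh}\varepsilon\big)$. The average of the latter over $k$ is $2\varepsilon/3+O(\varepsilon^3)$. All features are $O(\varepsilon)$, so $A^\star$ and all $A_k$ equal $2+O(\varepsilon^2)$. The iterates converge to limits of size $O(\varepsilon)$. The fixed-point equations, averaged over $k$, give $2w^\star=\varepsilon+O(\varepsilon^3)$ and $2w_c=2\varepsilon/3+O(\varepsilon^3)$.

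(c) By \eqref{eq:modelA}, all features are deterministic, with $x^\star=0$ and $x_k=\frac34\vartheta\lambda_2+O(\lambda_2^2)$ for both agents. Hence $w_i^\star=0$ and $A_k=2+O(\lambda_2)$. The agents' iterates converge to limits of size $O(\lambda_2)$. The averaged fixed-point equation gives $2w_c=\frac34\vartheta\lambda_2+O(\lambda_2^2)$.\qed

\subsection{Proof of Theorem~\ref{th:reg}}\label{app:reg}

We use Model A with $\lambda_2=0$ and unit rewards. The two agents then have identical beliefs and parameters.

(a) Choose $\tanh^2\vartheta=1-\gamma/2$ and $\phi=\Bp(1-\sm^2)$. This map is smooth and has $\Lp=2\sqrt2\Bp$, so $\rho_\star=\gamma^2\Bp^2/8$. By \eqref{eq:modelA}, the features are deterministic. They are $y=\Bp$ at all priors, $x^\star=\gamma\Bp/2$ for the baseline, and a number $x>0$ for the agents. Both excitation conditions follow. If $\beta\ne2$, then $x\ne x^\star$, and
\[
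A^\star=2(\rho-\rho_\star)\le0,\qquad A_1=A_2=A^\star+(x-x^\star)^2>A^\star .
\]
The iterates are
\[
w_i^\star=\alpha x^\star\sum_{j<i}(1-\alpha A^\star)^j,\qquad w_{c,i}=\alpha x\sum_{j<i}(1-\alpha A_1)^j .
\]
Since $1-\alpha A^\star\ge1$ and $0\le1-\alpha A_1<1-\alpha A^\star$, we get $w_i^\star\to\infty$ and $w_{c,i}/w_i^\star\to0$.

(b) Replace the likelihood of agent 1 by $L_1(1|1)=2p$ and $L_1(1|{-1})=p$, with $p=\gamma^2/100$. Take $\phi(\nu)=\gamma/4+\nu(1)$, for which \eqref{eq:pe} holds with $\omega=\gamma^2/16$. At all priors the feature is $y=\gamma/4+1/2$. The observations are independent over time. Each of the two mean recursions therefore has the form $\E w_{i+1}=(1-\alpha\E H)\E w_i+\alpha\E x$, with $\E x>0$.

For the baseline, $\E x^\star=y$, so $\E H^\star\ge(1-\gamma)y^2>0$ and $\E w_i^\star$ converges. For the agents, consider the event $\xi_{1,i}=-1$, which has probability $1-3p/2$. On this event, as $\beta\to\infty$, we have $x\to\gamma/4$ and $H\to\frac\gamma4(\frac\gamma4-\gamma y)\le-\gamma^2/16$. On its complement, $H\le25/16$. Since $(1-3p/2)\gamma^2>75p/2$, it follows that $\E H<0$ for large $\beta$. For such $\beta$, $\E w_{c,i}\to\infty$.\qed

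\subsection{Auxiliary Results}\label{app:aux}

\begin{lemma}[\textbf{Multiplicative perturbations}]\label{lem:tilt}
For positive probability vectors $p,\nu,\nu'$,
\[
\kl(p\|\nu')^{1/2}\le\kl(p\|\nu)^{1/2}+\dH(\nu,\nu')/\sqrt8 .
\]
In particular, $\|\nu-\nu'\|\le\dH(\nu,\nu')/\sqrt8$.
\end{lemma}
\begin{proof}
Write $\nu'=\nu e^g/\nu(e^g)$, $l=\osc g$ and $D=\kl(p\|\nu)$. By \eqref{eq:hoef} and \eqref{eq:pinsker},
\[
\kl(p\|\nu')=D-p(g)+\log\nu(e^g)\le D+\frac l2\|\nu-p\|_1+\frac{l^2}8\le\Big(\sqrt D+\frac l{\sqrt8}\Big)^2 .
\]
For the last claim, take $p=\nu$ and apply \eqref{eq:pinsker}.
\end{proof}

\begin{lemma}[\textbf{Geometric means}]\label{lem:gm}
Let $\nu_1,\dots,\nu_K$ be positive probability vectors with pairwise projective distances at most $l$, and let $T$ be a kernel that preserves positivity. Let $\nu_g\propto\prod_k\nu_k^{1/K}$ and $\nu_g'\propto\prod_k(T\nu_k)^{1/K}$. Then
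\[
\dH(\nu_g',T\nu_g)\le l^2/8,\qquad\|\nu_c-\nu_g\|\le l^2/(2\sqrt8).
\]
\end{lemma}
\begin{proof}
Let $u_k\triangleq\log\nu_k-K^{-1}\sum_\ell\log\nu_\ell$. Then $\sum_ku_k=0$, $\osc u_k\le l$ and $\nu_k=\nu_ge^{u_k}/\nu_g(e^{u_k})$. By \eqref{eq:hoef}, every probability vector $p$ satisfies
\[
0\le F(p)\triangleq\frac1K\sum_k\log p(e^{u_k})\le l^2/8 .
\]
Let $p_s(s')\propto T(s|s')\nu_g(s')$. Up to an additive constant, $\log\big(\nu_g'(s)/(T\nu_g)(s)\big)$ equals $F(p_s)$. This proves the first bound.

Next, $\nu_c\ge\prod_k\nu_k^{1/K}=e^{-F(\nu_g)}\nu_g$ entrywise. Hence $\frac12\|\nu_c-\nu_g\|_1\le1-e^{-F(\nu_g)}\le l^2/8$. The first inequality in \eqref{eq:pinsker} gives the second bound.
\end{proof}

\begin{lemma}[\textbf{Distance between agents}]\label{lem:diam}
Let $h_i\triangleq h+t_C\max_{k,\ell}\dH(\eta_{k,0},\eta_{\ell,0})/(i+1)$. Under Assumption~\ref{as:model}, for all $k,\ell,i$, almost surely,
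\[
\dH(\mu_{k,i},\mu_{\ell,i})\le h_i,\qquad\dH(\eta_{k,i+1},\eta_{\ell,i+1})\le h_i .
\]
\end{lemma}
\begin{proof}
We first construct a Markov coupling of two random walks with transition matrix $C$, which move together after their meeting time $\mathsf t$, such that $\E\mathsf t\le t_C$ from every starting pair. Using a maximal coupling at each step gives $\E\mathsf t\le1/(1-\kappa(C))$.

Alternatively, let the walks move independently until they meet, and use a potential argument of the kind in \cite{CTW}. The matrix $Z\triangleq\sum_{l\ge0}(C^{2l}-K^{-1}\one\one^\T)$ has entries bounded in modulus by $1/(1-\lambda_2^2)$, and $CZC=Z-I+K^{-1}\one\one^\T$. Before the walks meet, the entry of $Z$ indexed by their positions therefore increases in conditional mean by $1/K$ per step. Optional stopping at $\min\{\mathsf t,l\}$, followed by $l\to\infty$, gives $\E\mathsf t\le2K/(1-\lambda_2^2)$. Let $\Pi$ be the transition operator of the better of the two couplings.

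Put $U_i(k,\ell)\triangleq\dH(\eta_{k,i},\eta_{\ell,i})$. The marginals of $\Pi(\cdot|k,\ell)$ are columns $k$ and $\ell$ of $C$. Hence \eqref{eq:tilted}, \eqref{eq:pert} and the convexity of $\osc$ give
\[
\dH(\mu_{k,i},\mu_{\ell,i})\le2\epsilon_C1_{k\ne\ell}+(\Pi U_i)(k,\ell).
\]
By \eqref{eq:sdpi} and \eqref{eq:pert}, $U_{i+1}(k,\ell)\le\dH(\mu_{k,i},\mu_{\ell,i})+2\epsilon_T1_{k\ne\ell}$. By induction, both distances in the statement are at most
\[
2(\epsilon_C+\epsilon_T)\sum_{l=0}^i\mathbb P(\mathsf t>l)+\mathbb P(\mathsf t>i+1)\max U_0 .
\]
The sum is at most $t_C$, and Markov's inequality bounds the last probability by $t_C/(i+1)$.
\end{proof}

\begin{lemma}[\textbf{Feature differences}]\label{lem:feat}
Under Assumptions~\ref{as:model}--\ref{as:feat}, both $\rms(\mu_{k,i}-\mu_{c,i})$ and $\rms(\eta_{k,i+1}-\eta_{c,i+1})$ are at most $h_i/4$. For either form of bootstrapping,
\[
\rms(x_{k,i}-x_{c,i})\le\frac{\Lp h_i}4,\qquad\rms(y_{k,i}-y_{c,i})\le\frac{\Lp h_i}4,\qquad\rms(H_{k,i}-H_{c,i})\le\Bp\Lp h_i,
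\]
and
\begin{align}
\|H_{k,i}-H_i^\star\|_F&\le3\Bp\|x_{k,i}-x_i^\star\|+\Bp\|y_{k,i}-y_i^\star\|,\label{eq:Hk}\\
\|H_{c,i}-H_i^\star\|_F&\le3\Bp\|x_{c,i}-x_i^\star\|+\Bp\|y_{c,i}-y_i^\star\|+\Lp^2h_i^2/8 .\label{eq:Hc}
\end{align}
\end{lemma}
\begin{proof}
Let $H(x,y)\triangleq x(x-\gamma y)^\T$. For arguments of norm at most $\Bp$,
\[
\|H(x,y)-H(x',y')\|_F\le3\Bp\|x-x'\|+\Bp\|y-y'\|,
\]
which gives \eqref{eq:Hk}. By Lemmas~\ref{lem:tilt} and \ref{lem:diam}, and since $h_{i+1}\le h_i$, the relevant beliefs of any two agents are within Euclidean distance $h_i/\sqrt8$. All the $\rms$ bounds now follow from the identity
\[
\rms(X_k-X_c)^2=\frac1{2K^2}\sum_{k,\ell}\|X_k-X_\ell\|_F^2 .
\]
Since $H$ is quadratic, $H_{c,i}=H(x_{c,i},y_{c,i})+K^{-1}\sum_kH(x_{k,i}-x_{c,i},y_{k,i}-y_{c,i})$. By the Cauchy--Schwarz inequality, the last average has norm at most $2(\Lp h_i/4)^2$. This proves \eqref{eq:Hc}.
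\end{proof}

\begin{lemma}[\textbf{Product over one block}]\label{lem:block}
Suppose that $\|A_{k,t}\|\le\Gamma$ for all $k,t$ and that $z\triangleq\alpha N\Gamma\le1$. Then
\[
\|\Phi_{j+N,j}\|\le\exp\Big(-\alpha\,\ul\Big(\sum_{t=j}^{j+N-1}A_{c,t}\Big)+\frac{6z^2}{1-\lambda_2}\Big).
\]
The same bound holds for $\Phi^\star_{j+N,j}$ with $A_t^\star$ in place of $A_{c,t}$.
\end{lemma}
\begin{proof}
Expand $\Phi_{j+N,j}=\mathcal C^N-\alpha F+F'$, where $F\triangleq\sum_{l=0}^{N-1}\mathcal C^{N-l}\mathcal A_{j+l}\mathcal C^l$. Then $\|F\|\le N\Gamma$ and $\|F'\|\le e^z-1-z\le z^2$. Put $\Lambda\triangleq\ul(\sum_tA_{c,t})$ and $\mathcal P\triangleq K^{-1}\one\one^\T\otimes I$.

Let $v$ be a unit vector and $u\triangleq\|(I-\mathcal P)v\|\le1$. We have $\|\mathcal C^Nv\|^2\le1-(1-\lambda_2)u^2$. Since $\mathcal{CP}=\mathcal{PC}=\mathcal P$,
\[
v^\T\mathcal C^NFv\ge(\mathcal Pv)^\T\Big(\sum_t\mathcal A_t\Big)\mathcal Pv-2N\Gamma u\ge\Lambda(1-u^2)-2N\Gamma u\ge\Lambda-3N\Gamma u .
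\]
Consequently,
\[
\|(\mathcal C^N-\alpha F)v\|^2\le1-2\alpha\Lambda+6zu-(1-\lambda_2)u^2+z^2\le1-2\alpha\Lambda+\frac{10z^2}{1-\lambda_2}.
\]
Use $\sqrt{1+x}\le1+x/2$, add $\|F'\|$, and use $1+x\le e^x$. The bound for the baseline follows from the case of a single agent.
\end{proof}

\end{document}
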